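# Instance-Optimal Private Bayesian Inference by Tailoring the Shape of the Noise to Hellinger Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian inference turns a prior and a dataset into a posterior distribution, and publishing that posterior can expose individual records. The usual private methods add data-independent noise to the sufficient statistics. For the Beta-binomial and Dirichlet-multinomial models, the paper [1] proposed an $(\epsilon,\delta)$-differentially private mechanism whose noise *scale* follows the smooth sensitivity of the Hellinger distance.

In higher dimensions one scale is not enough. Hellinger distance penalizes some directions far more than others, and which directions these are depends on the private data.

We show that the whole *shape* of the noise can be tailored to the dataset. The result holds for every exponential family with bounded sufficient statistics and a log-concave prior, in every dimension $d$ and at every sample size. With a small additional privacy budget, a single mechanism matches the local minimax squared Hellinger risk at every dataset, with leading constant one and additive error $\delta$. On sufficiently rich datasets, the radius of the neighborhoods defining this risk is optimal up to a factor $O(\log d\,\log(1/\delta))$. In some models our error is $\tilde O(d^{-1/2})$, while all data-independent Laplace, Gaussian and $K$-norm noise has constant error.

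## KEYWORDS

Differential privacy, Bayesian inference, Hellinger distance, instance optimality

## 1 INTRODUCTION

We study the private release of the posterior $\mathsf{BI}(\mathbf x)$ of a dataset $\mathbf x$, with error measured in Hellinger distance $\mathcal H$. The main theorem of [1] states that, in two discrete models, an exponential mechanism calibrated to the smooth sensitivity $S(\mathbf x)$ is $(\epsilon,\delta)$-differentially private. Its error bound is $O(S(\mathbf x)\ln|\mathcal R_{\rm post}|/\epsilon)$, where $\mathcal R_{\rm post}$ is the set of possible posteriors. In the experiments of [1], it does not overtake well-calibrated Laplace noise.

We ask whether one mechanism can do as well, at every dataset, as the best mechanism designed for a small neighborhood of that dataset. Our answer replaces $S(\mathbf x)$ by a quantity $\Gamma(\mathbf x)$, which measures the cost of the best noise ellipsoid at $\mathbf x$. It involves no smoothing. In the nontrivial range, it lies between constant multiples of $LS(\mathbf x)$ and $\sqrt d\,LS(\mathbf x)$, where $LS$ is the local Hellinger sensitivity.

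**Main contributions.** All implicit constants are universal. There is no assumption on condition numbers or on how the data were generated.

- We give an $(\epsilon,\delta)$-differentially private mechanism $\mathcal M_\Gamma$ whose noise covariance is computed from the true posterior (Theorem 5.5). At every dataset its Hellinger error is $O(r(\mathbf x))$ (Theorem 6.2), where
$$r(\mathbf x)=\Theta\!\left(\frac{\Gamma(\mathbf x)\ln(2d)\ln(3/\delta)}{\epsilon}\right).$$
- For any $\epsilon',\delta'\ge0$, we obtain one $(\epsilon'+\epsilon,\delta'+\delta)$-differentially private mechanism $\mathcal M^*$ such that, **for every** $\mathbf x$,
$$\mathbb E\,\mathcal H^2(\mathcal M^*(\mathbf x),\mathsf{BI}(\mathbf x))\le R_{\epsilon',\delta'}(\mathbf x,r(\mathbf x))+\delta .$$
Here $R_{\epsilon',\delta'}(\mathbf x,r)$ is the minimax risk of all $(\epsilon',\delta')$-private mechanisms on the Hellinger ball of radius $r$ around $\mathbf x$ (Theorem 6.3).
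- We prove a local lower bound of order $\Gamma(\mathbf x)/\epsilon$ on the error of arbitrary private mechanisms (Theorem 6.5). We also separate $\mathcal M_\Gamma$ from data-independent noise by a factor $\tilde\Omega(\sqrt d)$ (Proposition 7.1).

The main new tool is a choice of a nearly optimal noise ellipsoid that is Lipschitz in the loss, with only logarithmic dependence on $d$ (Lemmas 5.4 and 6.1).

The results have three limits. We do not know whether the factor $\ln(2d)$ is necessary. The lower bound at radius $O(\Gamma(\mathbf x)/\epsilon)$ requires certain records to occur often enough in $\mathbf x$; otherwise we prove it at a larger radius. Finally, we do not claim that $\mathcal M^*$ is efficient, and we give an explicit Gaussian variant alongside it.

**Related Work.**

Posterior sampling [13, 28] releases draws rather than the posterior itself. Full posteriors and noise-aware inference are usually obtained from sufficient statistics with data-independent noise [4, 6, 17, 29]. Smooth sensitivity [27], as used in [1] and in recent selection mechanisms [12], adapts a single scalar.

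For a *public* quadratic loss, optimal Gaussian noise is understood through factorization mechanisms [16, 26]. Our $\Gamma(\mathbf x)$ is the quantity $\Gamma_2$ of Nikolov and Tang [26], evaluated in a norm that depends on the private data. Our lower bound localizes the covariance argument of [16] and the reduction to data-independent noise of [7].

Noise shapes have been adapted to the data in particular families. Examples are private preconditioning for Gaussian and product distributions [19], and stable empirical covariances for mean estimation [9, 10]. From the latter we take the principle that a covariance which is stable in Frobenius norm may be used without being released. Privately certifying a sensitivity bound goes back to [14], and self-concordance is used for that purpose in [3].

Local minimax optimality under privacy was developed in [2], and in [24] for estimation in one-parameter exponential families. We know of no earlier guarantee of this kind that is uniform over exponential families of arbitrary dimension.

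## 2 PRELIMINARIES

**Bayesian Inference.** A dataset is $\mathbf x\in\mathcal X^n$. A record $z$ has likelihood proportional to $\exp(\langle\theta,T(z)\rangle-\Phi(\theta))$, where $\Phi$ is the convex log-partition function. Throughout we assume that:

- $T(\mathcal X)$ is compact and affinely spans $\mathbb R^d$;
- the prior has a log-concave density $\pi$ on the natural parameter space;
- every posterior is proper.

Define
$$s(\mathbf x)=\sum_iT(x_i),\qquad \Lambda(s)=\ln\int e^{\langle s,\theta\rangle-n\Phi(\theta)}\pi(\theta)\,d\theta,\qquad D=\{\Lambda<\infty\}.$$
For $s\in D$, let $\Pi_s$ be the distribution whose density is proportional to the integrand. Its covariance is $Q_s=\nabla^2\Lambda(s)\succ0$. Thus $\mathsf{BI}(\mathbf x)=\Pi_{s(\mathbf x)}$, and we write $Q_{\mathbf x}=Q_{s(\mathbf x)}$. For $s\notin D$, we let $\Pi_s$ be the prior.

**Beta-binomial and Dirichlet-multinomial Systems.** With $k$ categories, take $d=k-1$, $T(i)=e_i$ for $i<k$, and $T(k)=0$. In these log-odds coordinates, the prior $\mathsf{DL}(\boldsymbol\alpha)$ has density proportional to $\exp(\sum_{i<k}\alpha_i\theta_i-\Phi(\theta)\sum_{i\le k}\alpha_i)$. This is log-concave for all positive $\boldsymbol\alpha$, so both models of [1] are covered. So are Ising and log-linear models with Gaussian, Laplace or conjugate priors.

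**Differential Privacy.** Two datasets are adjacent if they differ in one record.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(\mathbf x)\in E]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in E]+\delta$ for all adjacent $\mathbf x,\mathbf x'$ and all events $E$.

The parameters add under adaptive composition [15]. Applying the definition to an event and, in the other direction, to its complement gives
$$\mathrm{TV}(\mathcal M(\mathbf x),\mathcal M(\mathbf x'))\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta.\tag{1}$$

**Geometry of Posteriors.** We use $\mathcal H^2(p,q)=1-\int\sqrt{pq}$ and $\|v\|_A^2=v^\top Av$. For positive definite matrices, let
$$\rho(A,B)=\|\ln(A^{-1/2}BA^{-1/2})\|_F .$$
This is the geodesic distance of the Riemannian metric in which a curve has speed $\|A^{-1/2}\dot AA^{-1/2}\|_F$ [8, Ch. 6].

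Set $J=1+\lceil\log_4d\rceil$. We use two published bounds, valid for every isotropic log-concave $Y\in\mathbb R^d$ and unit vector $w$:
$$|\mathbb E\langle Y,w\rangle^3|\le2,\qquad \big\|\mathbb E[\langle Y,w\rangle YY^\top]\big\|_F\le\kappa\sqrt J,\tag{2}$$
where $\kappa\ge1$ is a universal constant. The first is [11, Lemma 2]. The second is [20, Theorem 1.2 and (3.14)]. The factor $\sqrt J$ has since been removed [22], but we do not need this. The links between such bounds and stability of Hessians are from [11] and [21].

**Lemma 2.2.** *Let $s\in D$, $h\in\mathbb R^d$, $t=\|h\|_{Q_s}$ and $H=\mathcal H(\Pi_s,\Pi_{s+h})$.*

*(a) If $t<1$, then $s+h\in D$ and $(1-t)^2Q_s\preceq Q_{s+h}\preceq(1-t)^{-2}Q_s$.*

*(b) If $t\le1/2$, then $\rho(Q_s,Q_{s+h})\le2\kappa\sqrt J\,t$.*

*(c) Always $H\le2t$ and $H^2\le t^2/8+8t^3$. If $t\le1/2$, then $H\le t$ and $H^2=(1+O(t))\,t^2/8$. If $s+h\in D$, then $H\ge\frac16\min\{t,\frac12\}$.*

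*Proof.* Log-concave densities have exponential tails, so $D$ is open. By Fatou's lemma, $\Lambda$ tends to infinity at the boundary of $D$. The third derivative of $\Lambda$ is the third central moment of $\Pi_s$, so the first bound in (2) says that $\Lambda$ is self-concordant. Part (a) is the standard property of such functions [25, Theorems 4.1.5 and 4.1.6].

By the second bound in (2) and part (a), the curve $\tau\mapsto Q_{s+\tau h}$, $\tau\in[0,1]$, has speed at most $\kappa\sqrt J\,\|h\|_{Q_{s+\tau h}}\le2\kappa\sqrt J\,t$. This proves (b).

If $s+h\in D$, then $H^2=1-e^{-B}$, where
$$B=\tfrac12\Lambda(s)+\tfrac12\Lambda(s+h)-\Lambda(s+\tfrac h2)=\tfrac12\int_0^1\min\{\tau,1-\tau\}\,\|h\|^2_{Q_{s+\tau h}}d\tau .$$
For $t\le1/2$, part (a) gives $(1-t)^2t^2/8\le B\le(1-t)^{-2}t^2/8$, which yields all of (c) in this range. For $t>1/2$, the upper bounds follow from $H\le1$. The lower bound follows because, by convexity of $\Lambda$, $B$ is nondecreasing along rays from $h=0$. □

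## 3 TECHNICAL PROBLEM STATEMENT AND MOTIVATIONS

Changing one record moves $s(\mathbf x)$ by an element of $K=T(\mathcal X)-T(\mathcal X)$. Gaussian noise with covariance proportional to $P^{-1}$ hides every such move when $P$ belongs to
$$\mathcal P=\{P\succ0:\ \|v\|_P\le1\text{ for all }v\in K\}.$$
By Lemma 2.2(c), the Hellinger cost of this noise is governed by $\operatorname{tr}(Q_{\mathbf x}P^{-1})$. We therefore define
$$\Gamma(Q)^2=\min_{P\in\mathcal P}\operatorname{tr}(QP^{-1}),\qquad L(Q)=\max_{v\in K}\|v\|_Q,$$
and write $\Gamma(\mathbf x)$ and $L(\mathbf x)$ when $Q=Q_{\mathbf x}$. The minimum is attained, because $\mathcal P$ is bounded and the objective diverges at singular matrices.

We have $vv^\top\preceq P^{-1}$ for all $v\in K$ and $P\in\mathcal P$, and also $Q/L(Q)^2\in\mathcal P$. Hence
$$L(Q)\le\Gamma(Q)\le\sqrt d\,L(Q).\tag{3}$$
The local sensitivity $LS(\mathbf x)$ of [1] is the largest Hellinger distance from $\mathsf{BI}(\mathbf x)$ to an adjacent posterior. Some replacement of $x_1$ moves $s(\mathbf x)$ by at least $L(\mathbf x)/2$ in the norm of $Q_{\mathbf x}$. So Lemma 2.2(c) gives
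$$\tfrac12LS(\mathbf x)\le\min\{L(\mathbf x),1\}\le12\,LS(\mathbf x).\tag{4}$$

Our benchmark is the local minimax risk. Let $\mathcal B(\mathbf x,r)=\{\mathbf y:\mathcal H(\mathsf{BI}(\mathbf x),\mathsf{BI}(\mathbf y))\le r\}$ and
$$R_{\epsilon,\delta}(\mathbf x,r)=\inf_{\mathcal M}\ \sup_{\mathbf y\in\mathcal B(\mathbf x,r)}\mathbb E\,\mathcal H^2(\mathcal M(\mathbf y),\mathsf{BI}(\mathbf y)).$$
The infimum is over all $(\epsilon,\delta)$-DP mechanisms. They may be designed for this particular ball, and they may output arbitrary distributions.

A first attempt would be to use the minimizer defining $\Gamma(\mathbf x)$ as the noise shape. The difficulty is that this minimizer is unstable. For $K=\{-1,0,1\}^d$ and diagonal $Q$, it equals $Q^{1/2}/\operatorname{tr}Q^{1/2}$. When one entry of $Q$ dominates, changing that entry rescales the other $d-1$ entries of the minimizer. Its Lipschitz constant for $\rho$ is therefore at least of order $\sqrt d$. We construct a substitute with Lipschitz constant $\sqrt J$.

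## 4 MECHANISM PROPOSITION

### 4.1 Baseline Mechanisms

*Data-independent noise.* These mechanisms release $\Pi_{s(\mathbf x)+Z}$, possibly after clipping the noisy statistic. The law of $Z$ is fixed in advance, for example Laplace, Gaussian or $K$-norm.

*Smoothed exponential mechanism.* The mechanism $\mathcal M_{\mathcal H}$ of [1] selects $\Pi\in\mathcal R_{\rm post}$ with probability proportional to $\exp(-\epsilon\mathcal H(\mathsf{BI}(\mathbf x),\Pi)/(2S(\mathbf x)))$, where $S\ge LS$ is the smooth sensitivity.

### 4.2 $\mathcal M_\Gamma$: Hellinger-Shaped Noise Mechanism

For $M\succ0$ and an integer $j\ge1$, define
$$\operatorname{proj}_j(M)=\arg\min_{P\in j\mathcal P}\ \big\{\operatorname{tr}(M^{-1}P)-\ln\det P\big\}.$$
This is a regularized form of the minimum-volume enclosing ellipsoid program. The minimizer $P$ exists, is unique, and equals $M$ when $M\in j\mathcal P$. Since $K$ is compact and Slater's condition holds, the optimality conditions give a finite sum
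$$P^{-1}=M^{-1}+\sum_i\mu_iv_iv_i^\top,\qquad \mu_i\ge0,\quad v_i\in K,\quad v_i^\top Pv_i=j.\tag{5}$$

**Definition 4.1 (Noise shape).** Given $Q\succ0$ and $G>0$, set $P_0=0$. For $j=1,\dots,J$, let
$$\lambda_j=4^{J-j}/G^2,\qquad M_j=P_{j-1}+\lambda_jQ,\qquad P_j=\operatorname{proj}_j(M_j).$$
The noise shape is $\mathsf P_G(Q)=P_J/J\in\mathcal P$.

Each round narrows the noise ellipsoid in the directions that $Q$ penalizes, and then widens it enough to cover $K/\sqrt j$.

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and set
$$\ell=\ln(3/\delta),\qquad \sigma=12\sqrt\ell/\epsilon,\qquad u_0=48\kappa J\ell/\epsilon,\qquad r(\mathbf x)=24u_0\Gamma(\mathbf x).$$

**Definition 4.2.** The mechanism $\mathcal M_\Gamma(\mathbf x)$ proceeds as follows.

1. Draw $Y$ with density proportional to $e^{-|\epsilon y/2-\ell|}$ on $[0,4\ell/\epsilon]$, a truncated Laplace law [18]. Release $u=1/\Gamma(\mathbf x)-Y$.
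2. If $u<u_0$, stop and report the prior.
3. Otherwise compute $P=\mathsf P_{1/u}(Q_{\mathbf x})$ and draw $g\sim N(0,I_d)$. Release $\hat s=s(\mathbf x)+\sigma P^{-1/2}g$ and report $\Pi_{\hat s}$.

The matrix $P$ is not released. Given the posterior covariance, the computation consists of $J+1$ convex programs.

### 4.3 $\mathcal M^*$ and $\mathcal M^{G}$: Refined Mechanisms

Both refinements first run $\mathcal M_\Gamma$, and then spend a second budget $(\epsilon',\delta')$ with fresh randomness.

The set $s(\mathcal X^n)$ is compact in $D$. So for each integer power of two $t$ we can fix a finite set $\mathcal N_t$ of datasets whose balls of radius $t$ cover $\mathcal X^n$.

**Definition 4.3.** If $\mathcal M_\Gamma$ stops, $\mathcal M^*$ runs a fixed $(\epsilon',\delta')$-DP mechanism whose worst-case risk on $\mathcal X^n$ is within $\delta/2$ of the minimax value. Otherwise it takes three steps.

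1. Round $u_0/u$ up to an integer power of two $t$.
2. Choose $\mathbf y\in\mathcal N_t$ whose posterior is nearest to $\Pi_{\hat s}$.
3. Run on $\mathbf x$ a fixed $(\epsilon',\delta')$-DP mechanism whose worst-case risk on $\mathcal B(\mathbf y,3t)$ is at most $R_{\epsilon',\delta'}(\mathbf y,3t)+\delta/2$.

**Definition 4.4.** Let $\sigma'$ be such that noise $N(0,\sigma'^2I)$ makes queries of Euclidean sensitivity one $(\epsilon',\delta')$-DP. If $\mathcal M_\Gamma$ stops or $\hat s\notin D$, then $\mathcal M^G$ reports the prior. Otherwise it computes the minimizer $\hat P$ defining $\Gamma(Q_{\hat s})$, draws $Z\sim N(0,\sigma'^2\hat P^{-1})$, and reports $\Pi_{s(\mathbf x)+Z}$.

## 5 PRIVACY PROOF

Privacy follows from two properties: *stability of the scale* and *stability of the shape*.

### 5.1 Scale Stability of $\mathcal M_\Gamma$

**Lemma 5.1.** *Both $1/\Gamma(\mathbf x)$ and $1/L(\mathbf x)$ change by at most $1$ between adjacent datasets.*

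*Proof.* Let $F$ be $\Gamma$ or $L$. By symmetry, it suffices to prove $1/F(\mathbf x')\ge1/F(\mathbf x)-1$. This is trivial if $F(\mathbf x)\ge1$. Otherwise, (3) gives $\|s(\mathbf x')-s(\mathbf x)\|_{Q_{\mathbf x}}\le F(\mathbf x)<1$. By Lemma 2.2(a), $Q_{\mathbf x'}\preceq(1-F(\mathbf x))^{-2}Q_{\mathbf x}$. Hence $F(\mathbf x')\le F(\mathbf x)/(1-F(\mathbf x))$, as required. □

Up to a constant in the scale, this lemma already removes both the smoothing and the $\delta$ from the main theorem of [1].

**Corollary 5.2.** *Let $\mathcal R_{\rm post}$ be finite and $\bar L=\min\{L,1\}$, so that $\bar L\le12\,LS$. Selecting $\Pi\in\mathcal R_{\rm post}$ with probability proportional to $\exp(-\epsilon\mathcal H(\mathsf{BI}(\mathbf x),\Pi)/(6\bar L(\mathbf x)))$ is $(\epsilon,0)$-DP.*

*Proof.* By the triangle inequality and $\mathcal H\le1$, the score $\mathcal H/\bar L$ changes by at most
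$$LS(\mathbf x)/\bar L(\mathbf x)+|1/\bar L(\mathbf x)-1/\bar L(\mathbf x')|\le3.$$
The usual analysis of the exponential mechanism applies [15]. □

As far as we recall, a smoothed bound with Lipschitz reciprocal was used in this way in a later draft of [1]. The corollary adds that no smoothing is needed.

### 5.2 Shape Stability of $\mathcal M_\Gamma$

**Lemma 5.3.** *For positive definite matrices,*

*(a) $\rho(A+B,A'+B')^2\le\rho(A,A')^2+\rho(B,B')^2$;*

*(b) $\rho(\operatorname{proj}_jM,\operatorname{proj}_jM')\le\rho(M,M')$.*

*Proof.* (a) Move $A$ to $A'$ and $B$ to $B'$ along constant-speed geodesics on $[0,1]$, and let $M=A+B$. The $2d\times d$ matrix $U$ with blocks $A^{1/2}M^{-1/2}$ and $B^{1/2}M^{-1/2}$ satisfies $U^\top U=I$. Moreover,
$$M^{-1/2}\dot MM^{-1/2}=U^\top\operatorname{diag}\big(A^{-1/2}\dot AA^{-1/2},\,B^{-1/2}\dot BB^{-1/2}\big)\,U .$$
So the squared speed of $M$ is at most the sum of the squared speeds of $A$ and $B$.

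(b) Let $P,P'$ be the two projections and let $b=\rho(M,M')$. Adding their first-order optimality inequalities gives
$$\operatorname{tr}\big((P^{-1}-P'^{-1})(P'-P)\big)\le\operatorname{tr}\big((M^{-1}-M'^{-1})(P'-P)\big).$$
Put $E=P^{-1/2}P'P^{-1/2}-I$ and $w=\|E\|_F$. The left side equals $\operatorname{tr}(E^2(I+E)^{-1})\ge w^2/(1+w)$. By (5) we have $P\preceq M$, so the right side is at most
$$w\,\|P^{1/2}(M^{-1}-M'^{-1})P^{1/2}\|_F\le w\,\|I-M^{1/2}M'^{-1}M^{1/2}\|_F\le w(e^b-1).$$
Thus $w/(1+w)\le e^b-1$. When $w<1$, we also have $\rho(P,P')\le w/(1-w)$. Together these give $\rho(P,P')\le b+O(b^2)$ as $b\to0$, uniformly in $M$ and $M'$.

For general $M,M'$, divide the geodesic between them into equal pieces and sum this bound over the pieces. Letting their number tend to infinity proves (b). □

**Lemma 5.4.** *For all $G>0$ and $Q,Q'\succ0$, we have $\rho(\mathsf P_G(Q),\mathsf P_G(Q'))\le\sqrt J\,\rho(Q,Q')$.*

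*Proof.* The distance $\rho$ is unchanged when both arguments are scaled by the same factor. So Lemma 5.3 and induction give $\rho(P_j,P_j')^2\le j\,\rho(Q,Q')^2$ for $j=1,\dots,J$. □

### 5.3 $(\epsilon,\delta)$-Differential Privacy

**Theorem 5.5.** *$\mathcal M_\Gamma$, including the release of $u$ and $\hat s$, is $(\epsilon,\delta)$-DP. The mechanisms $\mathcal M^*$ and $\mathcal M^G$ are $(\epsilon'+\epsilon,\delta'+\delta)$-DP.*

*Proof.* Fix adjacent $\mathbf x,\mathbf x'$. It suffices to show that, under $\mathbf x$, the log-likelihood ratio of the output exceeds $\epsilon$ with probability at most $3e^{-\ell}=\delta$.

*The first release.* By Lemma 5.1, the two laws of $u$ differ by a shift of at most one. On their common support, the log-likelihood ratio is at most $\epsilon/2$. The remaining mass is at most
$$\Pr[Y\le1]=\frac{e^{\epsilon/2}-1}{2(e^\ell-1)}\le e^{-\ell}.$$

*The second release.* Fix $u\ge u_0$ in the common support, and let $P,P'\in\mathcal P$ be the two shapes. Since $Y\ge0$, we have $\Gamma(\mathbf x)\le1/u_0$. By (3) and Lemmas 2.2(b) and 5.4,
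$$\rho(P,P')\le\frac{2\kappa J}{u_0}=\frac{\epsilon}{24\ell}=:b .$$
Let $e^{a_i}$ be the eigenvalues of $P^{-1/2}P'P^{-1/2}$, so that $\sum a_i^2\le b^2$. Write $g$ in a corresponding orthonormal eigenbasis, and put $v=s(\mathbf x)-s(\mathbf x')$. The conditional log-likelihood ratio of $\hat s$ is
$$\sum_i\frac{e^{a_i}-1}{2}(g_i^2-1)+\frac12\sum_i(e^{a_i}-1-a_i)+\frac{\langle P^{-1/2}P'v,g\rangle}{\sigma}+\frac{\|v\|_{P'}^2}{2\sigma^2}.$$
We bound the four terms in turn.

- The coefficients in the first sum have Euclidean norm at most $b$. For $|c|\le1/4$, we have $\ln\mathbb Ee^{c(g_i^2-1)}\le2c^2$. A Chernoff bound with parameter $1/(4b)$ shows that the sum exceeds $5b\ell$ with probability at most $e^{1/8-5\ell/4}\le e^{-\ell}$.
- The second term is at most $b^2/2\le b\ell$.
- The third term is a centered Gaussian of variance at most $e^b\|v\|_{P'}^2/\sigma^2\le2/\sigma^2$. It exceeds $2\sqrt\ell/\sigma$ with probability at most $e^{-\ell}$.
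- The fourth term is at most $1/(2\sigma^2)\le\sqrt\ell/\sigma$.

So, except with probability $2e^{-\ell}$, the total is at most $6b\ell+3\sqrt\ell/\sigma=\epsilon/2$. This proves the first claim.

For every fixed output of $\mathcal M_\Gamma$, the second stage of either refinement is $(\epsilon',\delta')$-DP. For $\mathcal M^G$, this holds because $\hat P^{1/2}s(\mathbf x)$ has Euclidean sensitivity at most one. Composition completes the proof. □

## 6 ACCURACY ANALYSIS

### 6.1 Accuracy Bound for the Noise Shape

**Lemma 6.1.** *If $\Gamma(Q)\le G$, then $\operatorname{tr}(Q\,\mathsf P_G(Q)^{-1})\le J^2G^2$.*

*Proof.* Let $f(y)=y/(1+y)$. For $A,B\succeq0$, put $\phi(A,B)=\operatorname{tr}f(A^{1/2}BA^{1/2})$. This is symmetric in $A$ and $B$, and it equals $\operatorname{tr}(A(A+B^{-1})^{-1})$ when $B\succ0$.

Since $0\le f'\le1$ on $[0,\infty)$, differentiating along $B'+\tau B$ gives
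$$\phi(A,B+B')\le\operatorname{tr}(AB)+\phi(A,B').\tag{6}$$
Let $P_*$ attain $\Gamma(Q)$. Using $f(y)\le\sqrt y/2$ and Cauchy–Schwarz for the trace norm,
$$\phi(A,B)\le\tfrac12\|A^{1/2}B^{1/2}\|_{\rm tr}\le\tfrac12\sqrt{\operatorname{tr}(AP_*)\operatorname{tr}(BP_*^{-1})}.$$
By (5), $P_j^{-1}=M_j^{-1}+C_j$, where $C_j=\sum_i\mu_iv_iv_i^\top$. Let $m_j=\sum_i\mu_i$. Since $\operatorname{tr}(C_jP_*)\le m_j$, for every $\lambda>0$ we obtain
$$\phi(C_j,\lambda Q)\le\tfrac12G\sqrt{\lambda m_j}.\tag{7}$$

*The multipliers are small.* By (5), $\operatorname{tr}(C_jP_j)=jm_j$. The constraints of the previous round give $\operatorname{tr}(C_jP_{j-1})\le(j-1)m_j$. Therefore, by (6) and (7),
$$jm_j=\operatorname{tr}(C_jP_j)=\phi(C_j,P_{j-1}+\lambda_jQ)\le(j-1)m_j+\tfrac12G\sqrt{\lambda_jm_j}.$$
It follows that $m_j\le\lambda_jG^2/4$.

*Each round adds little error.* Let $F_j=\operatorname{tr}(QM_j^{-1})$. Then $F_1=d/\lambda_1\le G^2$. For $j<J$, we use (6), (7) and $\lambda_j=4\lambda_{j+1}$ to get
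$$\lambda_{j+1}F_{j+1}=\phi(\lambda_{j+1}Q,\,M_j^{-1}+C_j)\le\lambda_{j+1}F_j+\tfrac12G\sqrt{\lambda_{j+1}m_j}\le\lambda_{j+1}\big(F_j+G^2/2\big).$$
Hence $F_J\le JG^2$.

*The last projection has no effect.* For $v\in K$, (3) gives $v^\top M_Jv\le J-1+\|v\|_Q^2/G^2\le J$. Thus $P_J=M_J$, and $\operatorname{tr}(Q\,\mathsf P_G(Q)^{-1})=JF_J\le J^2G^2$. □

### 6.2 Accuracy Bound for $\mathcal M_\Gamma$

**Theorem 6.2.** *Fix any $\mathbf x$, and write $\Gamma=\Gamma(\mathbf x)$. The mechanism can stop only if $u_0\Gamma>1/2$. Conditionally on any value $u\ge u_0$, we have $1/u\le2\Gamma$ and*
$$\mathbb E\,\mathcal H^2(\Pi_{\hat s},\mathsf{BI}(\mathbf x))\le\Big(\frac{48J\sqrt\ell\,\Gamma}{\epsilon}\Big)^2,\qquad \Pr\Big[\|\hat s-s(\mathbf x)\|_{Q_{\mathbf x}}>\frac{u_0}{2u}\Big]\le\frac\delta2 .$$
*In particular, the root mean squared Hellinger error is at most $2u_0\Gamma=r(\mathbf x)/12$ at every dataset.*

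*Proof.* Since $0\le Y\le4\ell/\epsilon\le u_0$, we have $u\le1/\Gamma\le u+u_0$. If $u<u_0$, this gives $u_0\Gamma>1/2$. If $u\ge u_0$, it gives $\Gamma\le1/u\le2\Gamma$.

In the second case, put $\alpha=\sigma J/u$. In a suitable orthonormal basis, $\|\hat s-s(\mathbf x)\|_{Q_{\mathbf x}}^2=\sum\omega_ig_i^2$ with $\omega_i\ge0$. By Lemma 6.1, $\sum\omega_i\le\alpha^2$. Lemma 2.2(c) then bounds the expected squared error by $4\alpha^2$, which gives the first inequality.

By convexity, $\mathbb E\exp(\sum\omega_ig_i^2/(4\alpha^2))\le\mathbb Ee^{g_1^2/4}=\sqrt2$. So the norm exceeds $2\alpha\sqrt\ell$ with probability at most $\sqrt2e^{-\ell}\le\delta/2$. Since $2\alpha\sqrt\ell\le u_0/(2u)$, this gives the second inequality.

The final statement is trivial when $u_0\Gamma>1/2$. Otherwise the mechanism does not stop, and the first inequality applies. □

### 6.3 Accuracy Bound for $\mathcal M^*$ and $\mathcal M^G$

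**Theorem 6.3.** *For every dataset $\mathbf x$,*
$$\mathbb E\,\mathcal H^2(\mathcal M^*(\mathbf x),\mathsf{BI}(\mathbf x))\le R_{\epsilon',\delta'}(\mathbf x,r(\mathbf x))+\delta .$$
*If $r(\mathbf x)\le1$ and $\sigma'\Gamma(\mathbf x)\le1$, then also*
$$\mathbb E\,\mathcal H^2(\mathcal M^G(\mathbf x),\mathsf{BI}(\mathbf x))\le\big(1+O(r(\mathbf x)+\sigma'\Gamma(\mathbf x))\big)\frac{\sigma'^2\Gamma(\mathbf x)^2}{8}+\delta .$$

*Proof.* Condition on $u$. If $\mathcal M_\Gamma$ stops, then $r(\mathbf x)>1$. The ball $\mathcal B(\mathbf x,r(\mathbf x))$ is then all of $\mathcal X^n$, and the bound for $\mathcal M^*$ holds by construction.

Otherwise, Theorem 6.2 and Lemma 2.2(c) give $\mathcal H(\Pi_{\hat s},\mathsf{BI}(\mathbf x))\le u_0/u\le t$, except with probability $\delta/2$. On this event some point of $\mathcal N_t$ has its posterior within $2t$ of $\Pi_{\hat s}$, and hence so does the chosen point $\mathbf y$. Since $t\le2u_0/u\le4u_0\Gamma(\mathbf x)$,
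$$\mathbf x\in\mathcal B(\mathbf y,3t)\subseteq\mathcal B(\mathbf x,6t)\subseteq\mathcal B(\mathbf x,r(\mathbf x)).$$
Minimax risk is monotone in the set of datasets. So the second stage has risk at most $R_{\epsilon',\delta'}(\mathbf x,r(\mathbf x))+\delta/2$ at $\mathbf x$. The exceptional event contributes at most $\delta/2$.

For $\mathcal M^G$, put $\tau=u_0\Gamma(\mathbf x)=r(\mathbf x)/24$. The first stage does not stop, and $\|\hat s-s(\mathbf x)\|_{Q_{\mathbf x}}\le\tau$ except with probability $\delta/2$. For such $\hat s$, two applications of Lemma 2.2(a) give
$$w^2:=\mathbb E\|Z\|_{Q_{\mathbf x}}^2\le(1-\tau)^{-2}\sigma'^2\Gamma(Q_{\hat s})^2\le(1-\tau)^{-4}\sigma'^2\Gamma(\mathbf x)^2 .$$
Since $Z$ is Gaussian, $\mathbb E\|Z\|_{Q_{\mathbf x}}^4\le3w^4$. Lemma 2.2(c) now bounds the conditional risk by $w^2/8+O(w^3)$. □

### 6.4 Accuracy Bound for Arbitrary Mechanisms

We now prove that error of order $\Gamma(\mathbf x)/\epsilon$ is unavoidable.

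**Lemma 6.4.** *Let $0<\epsilon\le1$, and let $W$ be a square-integrable random vector with $\mathrm{TV}(W,W+v)\le0.7\epsilon$. Then $\mathbb EWW^\top\succeq vv^\top/(25\epsilon)^2$.*

*Proof.* Fix $w$ with $b=\langle w,v\rangle>0$. Put $X=\langle w,W\rangle$ and $t=b/(10\epsilon)$, and let $f$ clip its argument to $[-t,t+b]$. Then
$$b\Pr[|X|\le t]\le\mathbb E[f(X+b)-f(X)]\le0.7\epsilon(2t+b)\le0.84\,b .$$
Hence $\mathbb EX^2\ge0.16\,t^2=b^2/(25\epsilon)^2$. □

Call a finite set $\mathcal Z\subseteq\mathcal X$ a *core* for $\mathbf x$ if the value of the program defining $\Gamma(\mathbf x)$ is unchanged when $K$ is replaced by $T(\mathcal Z)-T(\mathcal Z)$. A finite $\mathcal X$ is itself a core.

There is always a core of size at most $d(d+1)$. Indeed, by the optimality conditions and Carathéodory's theorem, $P_*^{-1}Q_{\mathbf x}P_*^{-1}$ is a nonnegative combination of at most $d(d+1)/2$ matrices $vv^\top$ from active constraints. These constraints alone certify optimality, and each involves two records.

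**Theorem 6.5.** *Let $0<\epsilon\le1$ and $0\le\delta\le\epsilon/10$, and let $\mathcal Z$ be a core for $\mathbf x$ of size $N$. Suppose a dataset $\mathbf y$ contains every record of $\mathcal Z$ at least $n_0=\lceil100\sqrt{2\ln(2N)}/\epsilon\rceil$ times, and*
$$r:=\|s(\mathbf y)-s(\mathbf x)\|_{Q_{\mathbf x}}+100\,\Gamma(\mathbf x)/\epsilon\le1/5 .$$
*Then $R_{\epsilon,\delta}(\mathbf x,r)\ge\big(\Gamma(\mathbf x)/(375\epsilon)\big)^2$.*

*Proof.* Write $Q=Q_{\mathbf x}$ and $\Gamma=\Gamma(\mathbf x)$. Let $P_*$ attain $\Gamma$, and set $m=25/\epsilon$.

*A random perturbation of the counts.* On the lattice $\mathbb L=\{\xi\in\mathbb Z^{\mathcal Z}:\sum_z\xi_z=0\}$, define
$$V\xi=\sum_z\xi_zT(z),\qquad q(\xi)=\frac{\|\xi\|_2^2+\|V\xi\|_{P_*}^2}{m^2},\qquad \nu(\xi)\propto e^{-q(\xi)/2}.$$
For $e=e_z-e_{z'}$ we have $q(e)\le3/m^2$. By symmetry of $\nu$, the KL divergence from $\nu$ to its shift by $e$ equals $q(e)/2$. Pinsker's inequality gives $\|\nu-\nu(\cdot+e)\|_1\le2/m$.

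By Poisson summation, a Gaussian sum over a shifted lattice is at most the unshifted sum [5]. Completing the square, we get $\mathbb E_\nu e^{f(\xi)}\le e^{\tau^2/2}$ for every linear $f$ with $f^2\le\tau^2q$ on the span of $\mathbb L$. Consequently,
$$\mathbb E_\nu(V\xi)(V\xi)^\top\preceq m^2P_*^{-1},\qquad \mathbb E_\nu\|\xi\|_\infty\le m\sqrt{2\ln(2N)}.$$
So the norm
$$\chi(\xi)=\frac{\|V\xi\|_Q}{4m\Gamma}+\frac{\|\xi\|_\infty}{4m\sqrt{2\ln(2N)}}$$
satisfies $\mathbb E_\nu\chi\le1/2$. By (3), it also satisfies $\chi(e)\le1/(2m)$.

Let $\tilde\nu\propto\nu\cdot(1-\chi)_+$. The normalizer is at least $1/2$, and hence
$$\mathrm{TV}(\tilde\nu,\tilde\nu(\cdot+e))\le\frac2m+\frac1{2m}=\frac\epsilon{10}.\tag{8}$$
On the finite support of $\tilde\nu$, we have $\|\xi\|_\infty\le n_0$ and $\|V\xi\|_Q\le100\Gamma/\epsilon$. Adding $\xi$ to the counts of $\mathbf y$ therefore gives a valid dataset $\mathbf y_\xi$ with $\|s(\mathbf y_\xi)-s(\mathbf x)\|_Q\le r$. By Lemma 2.2, $\mathbf y_\xi\in\mathcal B(\mathbf x,r)$ and $Q_{\mathbf y_\xi}\succeq(4/5)^2Q$.

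*From a mechanism to an estimator.* Let $\mathcal M$ be $(\epsilon,\delta)$-DP. Randomly permuting its input preserves privacy and does not increase its worst-case risk on the ball. So we may assume that it ignores the order of the records.

Draw $\xi\sim\tilde\nu$. Let $\hat\xi$ be a point in the support of $\tilde\nu$ whose posterior is nearest to $\mathcal M(\mathbf y_\xi)$, and put $W=V\hat\xi-V\xi$. Then $\|W\|_Q\le2/5$. The triangle inequality and Lemma 2.2(c) give
$$\mathcal H(\mathcal M(\mathbf y_\xi),\mathsf{BI}(\mathbf y_\xi))\ge\tfrac12\mathcal H(\mathsf{BI}(\mathbf y_{\hat\xi}),\mathsf{BI}(\mathbf y_\xi))\ge\|W\|_Q/15.\tag{9}$$

*The error is nearly invariant under shifts.* For an event $E$, reindexing gives
$$\Pr[W\in E]=\sum_\xi\tilde\nu(\xi)\Pr_{\mathbf y_\xi}[V\hat\xi-V\xi\in E],$$
$$\Pr[W+Ve\in E]=\sum_\xi\tilde\nu(\xi+e)\Pr_{\mathbf y_{\xi+e}}[V\hat\xi-V\xi\in E].$$
Where both weights are positive, the two datasets are adjacent up to order. By (1) and (8),
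$$\mathrm{TV}(W,W+Ve)\le\epsilon/2+\delta+\epsilon/10\le0.7\epsilon .$$
By Lemma 6.4, for each $\zeta>0$ the matrix $((25\epsilon)^2\mathbb EWW^\top+\zeta I)^{-1}$ satisfies all the constraints coming from $\mathcal Z$. Since $\mathcal Z$ is a core, letting $\zeta\to0$ gives $(25\epsilon)^2\,\mathbb E\|W\|_Q^2\ge\Gamma^2$. Together with (9), this proves the theorem. □

Call $\mathbf x$ *rich* if it contains $n_0$ copies of each record of some core. For a rich dataset with $\Gamma(\mathbf x)\le\epsilon/500$, we may take $\mathbf y=\mathbf x$. The lower bound then holds at radius $100\Gamma(\mathbf x)/\epsilon$.

On the other hand, a constant mechanism shows that $R_{\epsilon,\delta}(\mathbf x,r)\le r^2$, so the radius in an attainable benchmark cannot be much smaller than the error. Thus, on rich datasets and with $\epsilon$ a fixed fraction of $\epsilon'$, the radius in Theorem 6.3 is optimal up to a factor $O(\ln(2d)\ln(3/\delta))$.

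For any other dataset with $n\ge Nn_0$, we can obtain $\mathbf y$ by overwriting $Nn_0$ records. The same lower bound then holds at radius $(Nn_0+100/\epsilon)\Gamma(\mathbf x)$, provided this is at most $1/5$.

## 7 THEORETICAL EVALUATIONS

### 7.1 The Dirichlet-multinomial Model

Let $a_1,\dots,a_k$ be the posterior parameters, labeled so that $a_k$ is largest. With $\psi'$ the trigamma function,
$$Q_{\mathbf x}=\operatorname{diag}(\psi'(a_i))_{i<k}+\psi'(a_k)\mathbf 1\mathbf 1^\top .$$
We have $I/2\in\mathcal P$, and every $P\in\mathcal P$ satisfies $(P^{-1})_{ii}\ge1$. Hence
$$\sum_{i<k}\psi'(a_i)\le\Gamma(\mathbf x)^2\le4\sum_{i<k}\psi'(a_i).$$

For balanced data and a uniform prior, $\Gamma(\mathbf x)/\epsilon$ has order $k/(\epsilon\sqrt n)$. The bound of [1] is larger by a factor $\Omega(\sqrt k\ln(n/k))$ when $n\ge2k$. In this model, Laplace noise of scale $2/\epsilon$ on the first $k-1$ counts already has error $O(\Gamma(\mathbf x)/\epsilon)$. Theorem 6.5 shows that this order is optimal on rich datasets with $\Gamma(\mathbf x)\le\epsilon/500$. What Theorem 6.3 adds here is the locally optimal constant.

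### 7.2 Separation from Data-Independent Noise

In other models the gain is polynomial in the dimension. Consider $d$ independent Beta-binomial models with uniform priors, so that $\mathcal X=\{0,1\}^d$ and $T(z)=z$. Let $m=\lceil d/\epsilon^2\rceil$ and $n=2d^2m$. Let $\mathbf x^{(i)}$ have count $m$ in coordinate $i$ and count $n/2$ in every other coordinate.

**Proposition 7.1.** *Let $0<\delta\le\epsilon/10$ and $\epsilon\le1$. On every $\mathbf x^{(i)}$, the expected Hellinger error of $\mathcal M_\Gamma$ is $O(\ln(2d)\ln(3/\delta)/\sqrt d)$.*

*In contrast, let $Z$ have any fixed log-concave law for which $s(\mathbf x)+Z$ is $(\epsilon,\delta)$-DP. Releasing the posterior of these noisy counts, clipped to $[0,n]$, has expected Hellinger error $\Omega(1)$ on some $\mathbf x^{(i)}$.*

*Proof.* The posterior covariance is diagonal, with entries $q_j=\psi'(1+s_j)+\psi'(1+n-s_j)$. For $a>0$ we have $1/(1+a)\le\psi'(1+a)\le1/a$. So at $\mathbf x^{(i)}$,
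$$\frac1{2m}\le q_i\le\frac2m,\qquad q_j\le\frac2{d^2m}\quad(j\ne i).$$
The matrix $P=\operatorname{diag}(\sqrt{q_j})/\sum_j\sqrt{q_j}$ lies in $\mathcal P$. Hence $\Gamma(\mathbf x^{(i)})\le\sum_j\sqrt{q_j}\le3/\sqrt m$, and Theorem 6.2 gives the first claim.

Let $\Sigma$ be the covariance of $Z$. Apply (1) and Lemma 6.4 to $Z-\mathbb EZ$. This shows that $\Sigma\succ0$ and that $v^\top\Sigma^{-1}v\le(25\epsilon)^2$ for all $v\in\{\pm1\}^d$. Averaging over $v$ gives $\operatorname{tr}\Sigma^{-1}\le(25\epsilon)^2$, so some $i$ has $\Sigma_{ii}\ge d/(25\epsilon)^2$.

A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [23, Lemma 5.5]. Thus $|Z_i|\ge\sqrt d/(100\epsilon)$ with probability at least $1/2$. On this event, the clipped error at $\mathbf x^{(i)}$ has $Q_{\mathbf x^{(i)}}$-norm at least
$$\frac{\min\{m,\sqrt d/(100\epsilon)\}}{\sqrt{2m}}=\Omega(1).$$
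Lemma 2.2(c) completes the proof. □

In particular, a pilot estimate with such noise cannot replace $\mathcal M_\Gamma$ in the proof of Theorem 6.3. For product distributions, coordinatewise preconditioning [19] is another way to adapt the noise. Our theorems need no product structure, and the principal directions of the posterior may rotate with the data.
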